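# The Price of Freshness: The Age–Convergence Frontier of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the age of a client is the time since the parameter server (PS) last heard from it. Age appears in convergence bounds, and many scheduling policies try to minimize it. We determine how age and convergence time trade off when both the schedule and the training algorithm may be chosen freely. For smooth strongly convex losses with exact gradients, our upper and lower bounds match up to a subpolynomial factor.

Consider $N$ clients with given initial ages, one upload per round, and condition number $\kappa\in[N,N^2]$. If the average age may exceed its minimum by $a\in[1/\kappa,N^2/\kappa]$ rounds, the optimal convergence time is $N(\kappa/a)^{1/4}$. Thus ***on the freshest schedule, every algorithm is slower by a factor of about $\sqrt N$ than the best algorithm on a slightly staler one.*** We obtain this frontier for every number of uploads per round. We also obtain a long-run frontier, with exponent $1/6$, that persists even if the initial order of the clients is random.

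## 1 Introduction

In FL, a PS trains a model on data that remain with the clients. Only a few clients can upload in each round, so the PS must decide whom to ask. The age of information [2] suggests asking those who have been silent the longest.

Liyanaarachchi, Thilakarathna and Ulukus [1] gave a theoretical reason to care about age. They bounded the error of a deadline-based FL scheme by a quantity proportional to the average client age, and argued that reducing age speeds up training. Their goal was a scheme that is timely, cheap and fast at once. However, an upper bound for one algorithm cannot tell whether these goals are compatible. We therefore ask: *among all schedules with a given average age, and all algorithms, what is the smallest possible convergence time?*

The goals turn out to conflict. Minimum age forces the clients to report in a fixed cyclic order. Fast training needs the clients heard in a short interval to be representative of the population. Moving clients within the cycle achieves this, but it costs age.

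Our contributions are as follows.

- We characterize the age–convergence frontier for every age budget and every number of uploads per round (Theorem 1). The lower bound covers all randomized algorithms, including those that select clients by inspecting past gradients.
- We characterize the long-run frontier for the expected error, with one upload per round and schedules that do not depend on the data (Theorem 2). An initial shuffle does not remove this trade-off.
- We give a slow mixing scheme that attains both frontiers, and we identify the age budget beyond which more age buys no more speed.

## 2 Related Work

Age-based client selection and timeliness in FL are studied in [1, 3, 4, 5]. The work in [6] balances staleness against update frequency in asynchronous FL. These works optimize age itself or analyze particular algorithms. Serving the oldest clients first is age-optimal in symmetric networks [7]. Cyclic participation that is correlated with the data, as with time zones, is known to harm SGD [8].

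The two ends of our frontier correspond to known results. Up to logarithms, minimizing a sum of $N$ functions takes $N\sqrt\kappa$ gradients deterministically and $N+\sqrt{N\kappa}$ with randomization [9, 10]. The variance-reduced methods for cyclic and shuffled orders in [12, 13] have guarantees of order $\kappa$ passes or more. To our knowledge, no earlier work determines the complexity under an age constraint.

Our lower bounds use the two-group chain of [11] and the hidden directions and random link holders of [9]. Our scheme uses Nesterov's method [14], control variates [15], an accelerated proximal outer loop [16], and the statistical idea of cross-fitting [17]. From Jin, Karmarkar, Sidford and Wang [18] it takes the idea that a sample can be reused if each subproblem is solved accurately and noise is then added. Their sampled functions can be queried at will, whereas our clients must keep their places in the cycle.

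## 3 System Model

The PS minimizes
$$F(w)=\frac1N\sum_{k=1}^N F_k(w),\qquad w\in\mathbb R^d,$$
where $F_k$ is the loss of client $k$. At most $M$ clients upload in a round, and $B=N/M$ is an integer.

In round $t$, the PS selects a set $S_t$ with $|S_t|\le M$, broadcasts $w_t$, and receives $\nabla F_k(w_t)$ from each $k\in S_t$. After $T$ rounds it outputs $\hat w$. Each round uses one broadcast, so $T$ is also the communication cost. A *scheme* is any randomized rule for these choices. It may use the whole past and all problem parameters.

The ages evolve as $\Delta_k(t+1)=1$ if $k\in S_t$, and $\Delta_k(t+1)=\Delta_k(t)+1$ otherwise. The network starts in its steady state of minimum age: each of the ages $1,\dots,B$ is held by exactly $M$ clients. We regard $1-\Delta_k(1)$ as the time of client $k$'s last upload before round 1.

An *order* is an ordering of the clients, cut into $B$ consecutive groups of size $M$. A *cycle* serves these groups in turn. The initial order lists the clients by decreasing age.

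Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 4 Age Metrics

At most $M$ clients share an age, so the $i$th smallest age is at least $\lceil i/M\rceil$. Hence
$$\delta_t=\frac1N\sum_k\Delta_k(t)-\frac{B+1}2\ \ge\ 0 .$$
Repeating the initial order gives $\delta_t=0$ for all $t$.

The *total excess age* is $X=\sum_{t=1}^{T+B}\delta_t$. The PS keeps scheduling for $B$ rounds after training, so that its last decisions are also charged. A scheme has *excess age at most $a$* if $\mathbb E X\le aT$ on every instance.

### 4.1 Age Cost of Drift

Let $I\subseteq[1,T]$ be an interval of rounds. Let $t_0$ be a client's last upload before $I$, and let $t_1<t_2<\cdots$ be its uploads in $I$. The client *drifts in $I$* if $|t_i-t_0-iB|\ge B/100$ for some $i$.

**Lemma 1.** *Every schedule satisfies*
$$\sum_{t\le T}\sum_{k\in S_t}(\Delta_k(t)-B)^2\le 4NX. \tag{1}$$
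*If a client drifts in $I$, its uploads in $I$ contribute at least $cB\left(1+\frac{B^2}{|I|+B}\right)$ to the left side.*

**Proof:** Let $\Phi(t)=\sum_k(\Delta_k(t)-B-1)^2$. In round $t$, each term changes by $2(\Delta_k(t)-B)-1$. A selected client's term changes by a further $B^2-(\Delta_k(t)-B)^2$. Therefore
$$\Phi(t+1)-\Phi(t)=2N\delta_t-(M-|S_t|)B^2-\sum_{k\in S_t}(\Delta_k(t)-B)^2. \tag{2}$$
The function $(u-B-1)^2$ has slope at least $-2B$ for $u\ge1$. Comparing sorted ages gives $\Phi(t)\ge\Phi(1)-2BN\delta_t$. Choose $t'\in(T,T+B]$ with $\delta_{t'}\le X/B$. Summing (2) over $t<t'$ gives (1).

For a drifting client, take the first $i$ that witnesses the drift. If $i\ge2$, then $|I|\ge t_{i-1}-t_1\ge(i-2)B-B/50$. So $i\le |I|/B+3$ in all cases. The $i$ integers $\Delta_k(t_j)-B=t_j-t_{j-1}-B$ have a sum of absolute value at least $B/100$. Their squares therefore sum to at least $\max\{B/100,\ B^2/(10^4i)\}$. ∎

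### 4.2 Age Cost of Reordering

We use the block odd–even sorting theorem [19]. Place $B$ blocks of equal size in a row. In each step, pair adjacent blocks, alternating between the odd and the even pairs, and give the lower half of each pair to its left block. Then the blocks are sorted after $B$ steps.

**Lemma 2.** *Suppose that two orders agree on the relative order of all but $n$ clients. For every integer $K\ge1$, the PS can pass from one to the other in $K$ cycles, with total excess age at most $\frac nM\lceil B/K\rceil$.*

**Proof:** Call the $n$ clients movers, and sort the groups toward the target order. Initially no two non-movers lie in groups that contradict the target order, and every step preserves this property.

Within a pair of groups, equally many clients go left and right. A client going left and a client going right cannot both be non-movers. So one of the two directions contains only movers, and at most $2n$ clients change group in each step.

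Perform $\lceil B/K\rceil$ steps before each cycle, stopping after $B$ steps in total. At an upload, $\Delta_k(t)-B$ is the change in the client's group since the previous cycle. These changes have absolute value at most $\lceil B/K\rceil$, and their absolute values sum to at most $2nB$. At the start of every cycle, $\Phi=\Phi(1)$. Summing (2) gives $2N\sum_t\delta_t\le 2nB\lceil B/K\rceil$. Repeating the final order adds no excess age. ∎

## 5 Convergence Analysis

**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex. The minimizer $w^*$ of $F$ satisfies $\|w^*\|\le R$.

Write $\kappa=L/\mu$ and $F^*=F(w^*)$. No similarity between the clients is assumed. By rescaling, the complexities below do not depend on $R$.

**Definition 1.** $T^*(a,\varepsilon)$ is the least $T$ for which some scheme with excess age at most $a$ achieves $F(\hat w)-F^*\le\varepsilon\mu R^2$ with probability at least $2/3$ on every instance.

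**Theorem 1.** *Let $a\ge0$, $0<\varepsilon\le10^{-4}$ and $d\ge C\kappa^3\ln(2N\kappa)$. With $1/0=\infty$, define*
$$\mathcal T(a)=B+\sqrt\kappa+B\sqrt{\frac\kappa N}+\min\left\{B\sqrt\kappa,\ \ B\Big(\frac{\kappa}{aM}\Big)^{1/4}+\Big(\frac{B^2\kappa}{aM}\Big)^{1/3}\right\}.$$
*Then*
$$c\,\mathcal T(a)\ \le\ T^*(a,\varepsilon)\ \le\ e^{C\sqrt{\ln(d\kappa/\varepsilon)}}\ \mathcal T(a).$$
*The upper bound holds in every dimension.*

In Theorem 1 the initial ages are given, and the data may be correlated with them. The hard instances need only two groups of clients, such as day and night users. The next theorem lets the PS destroy this correlation for free. It measures the expected error, as in [1].

**Definition 2.** $T^\circ(a,\varepsilon)$ is the least $T$ for which some scheme with excess age at most $a$ achieves $\mathbb E F(\hat w)-F^*\le\varepsilon\mu R^2$ on every instance, under two changes to the model:

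- The scheme may assign the initial ages to the clients as it likes, including at random.
- Its random schedule is drawn independently of the instance. This includes every policy that selects clients by their ages alone.

**Theorem 2.** *Let $M=1$ and $N,\kappa\ge C$. Put*
$$\ell=\ln\frac1\varepsilon,\qquad \rho=\min\{aN,\sqrt{aN}\},\qquad \tau=\min\{\sqrt\kappa,\ (\kappa/\rho)^{1/3}\}.$$
*Suppose that $\rho\le c\min\{\kappa,N^{3/2}/\sqrt\kappa\}$, $\ell\ge C(N+\ln\kappa)$ and $d\ge C\kappa^3\ell^2$. Then*
$$\frac{c}{\ln\kappa}\,N\tau\ \le\ \frac{T^\circ(a,\varepsilon)}{\ell}\ \le\ e^{C\sqrt{\ln d}}\,N\tau .$$

The upper bounds are proved in Section 7 and Appendix A. The lower bounds are proved in Appendix B.

**Remark 1.** At the largest $\rho$ allowed in Theorem 2, $N\tau$ has the order $N+\sqrt{N\kappa}$ of the unconstrained rate. So the theorem covers the whole range in which the age constraint matters. Its lower bound comes from rare alignments between the data and the schedule, which dominate the expected error at high accuracy.

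## 6 Optimal Design Parameters

Let $T_0=B+\sqrt\kappa+B\sqrt{\kappa/N}$, the value of $\mathcal T$ without an age constraint.

**Corollary 1.** *The slowdown at minimum age is $\mathcal T(0)/T_0\asymp\min\{B,\sqrt N,\sqrt\kappa\}$. Moreover, $\mathcal T(a)\le3T_0$ whenever*
$$a\ \ge\ a^*=\frac{B^2\kappa\,(T_0+B^2)}{M\,T_0^4}.$$

**Proof:** We have $\mathcal T(0)\asymp B\sqrt\kappa$, which gives the first claim. For $a\ge a^*$, each of the two terms of $\mathcal T(a)$ that contain $a$ is at most $T_0$. ∎

For $M=1$ and $N\le\kappa\le N^2$, we have $a^*\asymp N^2/\kappa$, and Theorem 1 reads as follows.

| Excess age | Order of $\mathcal T(a)$ |
|---|---|
| $a\le1/\kappa$ | $N\sqrt\kappa$ |
| $1/\kappa\le a\le N^2/\kappa$ | $N(\kappa/a)^{1/4}$ |
| $a\ge N^2/\kappa$ | $\sqrt{N\kappa}$ |

For example, let $\kappa=N^2$. Raising the average age from $(N+1)/2$ by a single round lowers $\mathcal T$ from order $N^2$ to order $N^{3/2}$.

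For $1/N\le a\le cN^2/\kappa$, Theorem 2 gives $N^{5/6}\kappa^{1/3}a^{-1/6}$ rounds per digit of accuracy. The two frontiers have different exponents, but they reach the unconstrained rate at the same budget $a^*$.

## 7 Slow Mixing Scheme

The PS draws a random list of clients and slowly moves them to prescribed places in the cycle. It then trains while repeating the resulting order.

### 7.1 Training on a Fixed Order

A *Nesterov step* with parameters $(L',\mu')$ acts on a pair $(x,v)$. With $\theta'=\sqrt{\mu'/L'}$, it obtains a gradient estimate $G$ at the point $y$ and sets
$$y=\frac{x+\theta' v}{1+\theta'},\qquad x^+=y-\frac G{L'},\qquad v^+=(1-\theta')v+\theta' y-\frac{\theta'}{\mu'}G.$$

Fix $0\le n\le N$ and $\varepsilon\le1/4$. For large universal constants $C_1,C_2$, put
$$q=\big\lceil C_1\sqrt{\ln(d\kappa/\varepsilon)}\big\rceil,\qquad \lambda=\max\{\mu,\ C_28^qL/n\}.$$
If $\lambda>L$, the PS uses no list and runs Nesterov's method with one full gradient per cycle. Otherwise, put
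$$\theta=\sqrt{\lambda/(2L)},\qquad r=\lceil4(q+3)/\theta\rceil,\qquad b=\lceil400\cdot2^q/\theta\rceil .$$
If $b>M/2$, round $b$ up to a multiple of $M$, which at most doubles it. Let $n_j=(2^j-1)rb$. Then $n_q\le C8^qL/\lambda\le n/2$. The PS draws a uniformly random list of $n_q$ distinct clients.

**Inner solver.** The procedure $\mathrm{Solve}_j(z)$ uses a segment of $n_j$ list entries to approximate
$$p(z)=\arg\min_w\Big\{F(w)+\frac\lambda2\|w-z\|^2\Big\}.$$
$\mathrm{Solve}_0(z)$ returns $z$. $\mathrm{Solve}_{j+1}(z)$ splits its segment into $V_1,V_2$ of length $n_j$, followed by batches $U_1,\dots,U_r$ of length $b$. It then proceeds as follows.

1. Run $\mathrm{Solve}_j(z)$ on $V_1$ and on $V_2$, obtaining $x_1$ and $x_2$.
2. Collect all gradients at $x_1$ and $x_2$. With $\alpha=n_j/N$, set
$$g_k=(1-\alpha)\nabla F_k(x_1)+\alpha\nabla F_k(x_2),\qquad \bar g=\frac1N\Big[\sum_{k\notin V_1}\nabla F_k(x_1)+\sum_{k\in V_1}\nabla F_k(x_2)\Big].$$
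3. From $(x_1,x_1)$, take $r$ Nesterov steps with parameters $(2L,\lambda)$, and return the final $x$. Step $s$ uses
$$G=\frac1b\sum_{k\in U_s}\big(\nabla F_k(y)-g_k\big)+\bar g+\lambda(y-z).$$

Two runs are needed because $x_1$ may be inaccurate for exactly the clients that produced it. Those clients are therefore evaluated at $x_2$.

**Outer loop.** Put
$$\vartheta=\sqrt{\frac{\mu}{2\lambda}},\qquad \eta=\frac{\varepsilon}{12\kappa^2},\qquad \sigma^2=\frac{\vartheta\eta R^2}{4d},\qquad K_0=\Big\lceil\frac2\vartheta\ln\frac2\eta\Big\rceil.$$
From $(0,0)$, take $K_0$ Nesterov steps with parameters $(\lambda,\mu/2)$, using
$$G=\lambda\big(y-\mathrm{Solve}_q(y)-\sigma\zeta\big),$$
where $\zeta$ is a fresh standard Gaussian vector. Every call uses the same list. Output the final $x$.

**Placement.** Cut the list into chunks of $\min\{b,M\}$ clients. An order is *compatible* with the list if chunk $i$ lies in group $i \bmod B$ for every $i$. Such orders exist. If $b\le M/2$, a group receives at most $n_q/B+b\le M$ list members. Otherwise there are at most $B/2$ chunks. When $M=1$, we also call an order compatible if it merely contains the list as a subsequence.

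**Proposition 1.** *When any compatible order is repeated, the method achieves $F(\hat w)-F^*\le\varepsilon\mu R^2$ with probability at least $2/3$, within*
$$\Lambda\Big(B+\sqrt\kappa+B\sqrt{\kappa/(1+n)}\Big)$$
*rounds, where $\Lambda=e^{C\sqrt{\ln(d\kappa/\varepsilon)}}$.*

The proof is in Appendix A.

### 7.2 Upper Bound in Theorem 1

For a horizon $T$, define
$$\nu=\frac{aMT^2}{T+B^2}. \tag{3}$$
Up to constants, this is the number of clients that the age budget allows the PS to move.

Take $T=\lceil C\Lambda\mathcal T(a)\rceil$, $K=\lfloor T/(2B)\rfloor$ and $n=\min\{N,\lfloor\nu/4\rfloor\}$. Draw the list. Use Lemma 2 to reach, in $K$ cycles, a compatible order in which the other clients keep their relative order. This takes at most $T/2$ rounds, and
$$X\le \frac nM\Big(1+\frac{4B^2}T\Big)\le aT .$$

It remains to check that Proposition 1 needs at most $T/2$ rounds. This is immediate if $n=N$ or if the minimum in $\mathcal T(a)$ equals $B\sqrt\kappa$. Otherwise $1+n\ge\nu/4$, and
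$$T^2\nu\ \ge\ \tfrac12\min\{aMT^3,\ aMT^4/B^2\}\ \ge\ \tfrac12(C\Lambda)^3B^2\kappa ,$$
which suffices for large $C$. ∎

### 7.3 Upper Bound in Theorem 2

If $\tau=\sqrt\kappa$, use Nesterov's method with full gradients. Otherwise let $n=\lceil\kappa/\tau^2\rceil$, so that $n\le2\rho\tau$ and $n\le N$.

**Attempts.** An attempt starts from a point $w$ and computes $\nabla F(w)$. It runs Proposition 1 centered at $w$, with radius $\|\nabla F(w)\|/\mu$ and accuracy $1/(8\kappa)$. It then keeps whichever of the old and new points has the smaller gradient.

With probability at least $2/3$, the squared gradient norm falls by a factor of 4. So its expectation is at least halved. Each attempt is allotted a fixed number of cycles, at most $e^{C\sqrt{\ln d}}\tau$.

We make $A=2^Q$ attempts with independent lists, where $A\ge\max\{N,\log_2(\kappa^2/\varepsilon)\}$ and $A\le C\ell$. The expected error is then at most $2^{-A}L^2R^2/(2\mu)\le\varepsilon\mu R^2$.

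**Schedule.** Draw all lists in advance. Give every client a key, and order the clients by key, breaking ties by index. During an attempt, the $j$th member of its list must have key $j$.

Before the first attempt, pause for $A\lceil\tau\rceil$ cycles and give each client the key needed at its first appearance. We say that this pause has level $Q$. After attempt $v<A$, pause for $2^i\lceil\tau\rceil$ cycles, where $2^i$ is the largest power of two dividing $v$. This pause has level $i$. Between two consecutive appearances of a client, change its key in the intervening pause of highest level. Lemma 2 implements every pause.

A client moved in the level-$i$ pause after attempt $v$ appears in a list indexed in $(v-2^i,v]$ and in a list indexed in $(v,v+2^i]$. So the expected number of movers is at most
$$N\min\{1,(2^in/N)^2\}\le\min\{2^in,\ 4^in^2/N\}.$$
This bound also holds at level $Q$, because $A\ge N$.

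Each mover costs at most $1+N/(2^i\tau)$, and there are at most $A2^{-i}$ pauses of level $i$. Hence each level costs, in expectation, at most
$$A(n+n^2/\tau)\le A\tau(2\rho+4\rho^2)\le 6aAN\tau .$$
The pauses last at most $2(Q+1)AN\tau$ rounds in total. Pad the horizon to at least $6(Q+1)AN\tau$ by repeating the last order. Then $\mathbb EX\le aT$. Since $Q\le C\ln d$, we have $T\le e^{C\sqrt{\ln d}}N\tau\ell$. ∎

## 8 Conclusion

We determined the trade-off between client age and convergence time, up to subpolynomial factors. An age budget fixes how many clients can be moved within the cycle, and that number fixes the attainable speedup. Minimizing age exactly allows no movement and gives up the whole speedup. A small excess age often recovers all of it.

Our scheme establishes what is achievable and is not tuned for practice. Noisy gradients, nonconvex losses and the remaining subpolynomial gap are open. So is the long-run frontier for $M>1$ or for schedules that react to gradients.

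## Appendix A: Proof of Proposition 1

**Lemma 3.** *Let $\phi$ be $L'$-smooth and $\mu'$-strongly convex with minimizer $x^*$. Let $\Psi=\phi(x)-\phi(x^*)+\frac{\mu'}2\|v-x^*\|^2$, and let $\Psi^+$ be its value after a Nesterov step. Then $\phi(y)-\phi(x^*)\le6\Psi$. If $G=\nabla\phi(y)+\beta+\xi$, with $\beta$ deterministic and $\mathbb E\xi=0$, then*
$$\mathbb E\Psi^+\le\Big(1-\frac{\theta'}2\Big)\Psi+\frac{3\|\beta\|^2}{\theta'L'}+\frac{\mathbb E\|\xi\|^2}{L'} .$$

**Proof:** Assume $x^*=0$ and $\phi(0)=0$. We use the fact that the square root of a nonnegative $\Gamma$-smooth function is $\sqrt{\Gamma/2}$-Lipschitz. Since $\|y-x\|^2\le\theta'^2\|v-x\|^2\le4\Psi/L'$, we get $\phi(y)\le(1+\sqrt2)^2\Psi\le6\Psi$.

Let $g=\nabla\phi(y)$ and $u=(1-\theta')v+\theta'y$, so that $\theta'u=\theta'y+(1-\theta')(y-x)$. For $G=g$, smoothness and strong convexity give
$$\begin{aligned}\Psi^+&\le\phi(y)-\theta'\langle g,u\rangle+\tfrac{\mu'}2\|u\|^2\\&\le(1-\theta')\big[\phi(y)+\langle g,x-y\rangle+\tfrac{\mu'}2\|v\|^2\big]+\theta'\big[\phi(y)-\langle g,y\rangle+\tfrac{\mu'}2\|y\|^2\big]\\&\le(1-\theta')\Psi .\end{aligned}$$
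As a function of $G$, the quantity $\Psi^+$ is nonnegative and $(2/L')$-smooth. Hence
$$\mathbb E\Psi^+\le\Big(\sqrt{(1-\theta')\Psi}+\|\beta\|/\sqrt{L'}\Big)^2+\mathbb E\|\xi\|^2/L'.$$
Young's inequality finishes the proof. ∎

If $\lambda>L$, then $n<C_28^q$. Full gradients need $CB\sqrt\kappa\ln(\kappa/\varepsilon)$ rounds, which is within the claimed bound. Assume from now on that $\lambda\le L$.

### A.1 Inner Solver

Fix $z$ and $p=p(z)$. Let
$$D_k(w)=F_k(w)-F_k(p)-\langle\nabla F_k(p),w-p\rangle .$$
Then $D_k\ge0$ and $\|\nabla D_k\|^2\le2LD_k$. Write $[\,\cdot\,]_V$ for the average over $k\in V$, and set
$$\phi_V(w)=[D_k(w)]_{V^c}+\frac\lambda2\|w-p\|^2 .$$
This function is $2L$-smooth and $\lambda$-strongly convex, with minimum value 0 at $p$.

Let $E_j=\mathbb E\,\phi_V(\mathrm{Solve}_j(z))$, where $V$ is the uniformly random segment used by the call. We show that $E_{j+1}\le2^{-q}E_j$.

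Consider a call of depth $j+1$. Put $e_k^i=\nabla D_k(x_i)$ for $i=1,2$, and $e_k=(1-\alpha)e^1_k+\alpha e^2_k$. Then $\mathbb E[\|e^i_k\|^2]_{V_i^c}\le2LE_j$. Since $\nabla F(p)=\lambda(z-p)$, step $s$ uses
$$G=[\nabla D_k(y)-e_k]_{U_s}+\lambda(y-p)+(1-\alpha)[e^1_k]_{V_1^c}+\alpha[e^2_k]_{V_1}.$$
Terms multiplied by $\alpha$ are absent when $j=0$.

Let $W_s=V_1\cup V_2\cup U_1\cup\dots\cup U_{s-1}$, so that $|W_s^c|\ge N/2$. Given the earlier entries of this segment, $U_s$ is a uniform $b$-subset of $W_s^c$. So $G=\nabla\phi_{W_s}(y)+\beta+\xi$, where $\xi$ is conditionally centered and
$$\beta=(1-\alpha)\big([e^1_k]_{V_1^c}-[e^1_k]_{W_s^c}\big)+\alpha\big([e^2_k]_{V_1}-[e^2_k]_{W_s^c}\big).$$

**Bias.** The mean over a uniform subset of size $i$ has variance at most $1/i$ times the population mean square. Given the segment $V_1$, the vectors $e^1_k$ are fixed and $W_s^c$ is a uniform subset of $V_1^c$. Given the segment $V_2$, the vectors $e_k^2$ are fixed, and each of $V_1$ and $W_s^c$ is a uniform subset of $V_2^c$. The triangle inequality gives
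$$\mathbb E\|\beta\|^2\le2LE_j\big(\sqrt{2/N}+\sqrt{\alpha/N}\big)^2\le12LE_j/N .$$

**Variance.** Let $\psi_s$ be the expected potential for $\phi_{W_s}$ before step $s$. An average of nonnegative terms over $W_s^c$ is at most twice their average over $V_i^c$. With the first claim of Lemma 3, this gives
$$\mathbb E\|\xi\|^2\le\frac2b\Big(2L\,\mathbb E\phi_{W_s}(y)+\mathbb E[\|e_k\|^2]_{W_s^c}\Big)\le\frac Lb(24\psi_s+8E_j).$$

**Contraction.** We have $b\ge48/\theta$ and $\theta N\ge\theta rb\ge b$. By Lemma 3, the expected potential for $\phi_{W_s}$ after the step is at most $(1-\theta/4)\psi_s+22E_j/b$.

Because $D_k\ge0$, replacing $W_s$ by $W_{s+1}$ multiplies the potential by at most $|W_s^c|/|W_{s+1}^c|$. The product of these factors is at most 2. Also $\psi_1\le2E_j$. Therefore
$$E_{j+1}\le\psi_{r+1}\le\Big(4e^{-\theta r/4}+\frac{176}{\theta b}\Big)E_j\le2^{-q}E_j .$$
Since $E_0\le L\|z-p\|^2$, every fixed $z$ satisfies
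$$\mathbb E\|\mathrm{Solve}_q(z)-p(z)\|^2\le2\kappa\,2^{-q^2}\|z-p(z)\|^2. \tag{4}$$

### A.2 Outer Loop

The Moreau envelope $z\mapsto\min_w\{F(w)+\frac\lambda2\|w-z\|^2\}$ is $\lambda$-smooth and $(\mu/2)$-strongly convex. Its gradient is $\lambda(z-p(z))$, and its minimizer is $w^*$.

Consider an exact run that uses $p(y)$ in place of $\mathrm{Solve}_q(y)$ but still adds the Gaussian noise. Lemma 3 gives, after $i$ steps,
$$\mathbb E\Psi_i\le\big((1-\vartheta/2)^i+\eta/2\big)\lambda R^2 .$$
We have $F(x)-F^*\le2\kappa\Psi$. By Markov's inequality, the exact run fails with probability at most $1/6$. Each of its query points satisfies $\mathbb E\|y-p(y)\|^2\le12\,\mathbb E\Psi/\lambda\le24R^2$.

Given the list, couple the actual and exact runs maximally at each step while they agree. The law of the exact run does not depend on the list, so (4) applies to its query points. Two Gaussians with covariance $\sigma^2I$ have total variation distance at most the distance between their means divided by $\sigma$. Hence the runs separate with probability at most
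$$K_0\sqrt{48\kappa}\ 2^{-q^2/2}R/\sigma .$$
Both $K_0$ and $R/\sigma$ are polynomially bounded in $d\kappa/\varepsilon$. So this probability is at most $1/6$ for large $C_1$.

Finally, we count rounds. A call of $\mathrm{Solve}_q$ executes steps 2 and 3 fewer than $2^q$ times. Step 2 takes $2B$ rounds. On a compatible order, step 3 takes at most $2B+r$ rounds, including the wait for $U_1$. The total is at most $K_02^q(4B+r)$. Here
$$K_0\le C\sqrt{\lambda/\mu}\,\ln(\kappa/\varepsilon),\qquad r\le Cq\sqrt{L/\lambda},\qquad \lambda/\mu\le1+C_28^q\kappa/n,$$
which gives the claimed bound. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Hard Instances

Fix integers $J,D,m$ with $JD\le d$. Put $\chi=\sqrt{\kappa m/(32N)}$ and $h=\lfloor\chi/32\rfloor$, and assume $h\ge1$. Let $H_1,\dots,H_J$ be possibly random sets of $m$ clients each.

Split the first $JD$ coordinates of $w$ into blocks $w^1,\dots,w^J$. Let $u_j$ be supported on block $j$ with random entries $\pm D^{-1/2}$, independent of everything else. Put $z_j=\langle u_j,w\rangle$, $r_j=\|w^j\|$ and $z_0=r_0=1$. Define
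$$s_j=z_{j-1}-z_j-\frac1\kappa\sqrt{r_{j-1}^2+r_j^2},\qquad F_k(w)=\mu\|w\|^2+\frac L{32}\sum_{j:\,k\in H_j}(s_j)_+^2 .$$
We call $(s_j)_+^2$ *link $j$*.

The *ideal run* of a scheme answers each query using only the links already found and the first unfound link. That link is *found* when a member of its set $H_j$ is selected. So at most one link is found per round.

*Run $j$* is the ideal run with $H_j$ replaced by the empty set. It uses neither $H_j$ nor $u_j$. It makes the same choices as the ideal run up to and including the round in which link $j$ is found.

**Lemma 4.** *The instance satisfies Assumption 1 with $R^2=2\chi$. Outside an event of probability at most $2J(T+1)e^{-D/(8\kappa^2)}$, the following hold. The true and ideal runs coincide. If at most $J-h$ links are found, then*
$$F(\hat w)-F^*\ge2^{-9}\,4^{-\lceil J/h\rceil}\mu R^2 .$$

**Proof:** *Curvature.* Let $\Pi_j$ project onto blocks $j-1$ and $j$, so that $\sum_j\Pi_j\preceq2I$. The function $\frac12(s_j)_+^2$ is continuously differentiable and vanishes outside the convex set $\{s_j>0\}$. On that set its Hessian is $\nabla s_j\nabla s_j^{\top}+s_j\nabla^2s_j$.

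We have $\|\nabla s_j\|\le2$ and $s_j\le\sqrt{2(r_{j-1}^2+r_j^2)}$. So this Hessian lies between $-\sqrt2\,\Pi_j/\kappa$ and $4\Pi_j$. Hence $F_k$ is $\mu$-strongly convex and $L$-smooth.

*Minimizer.* We have $F/\mu=\|w\|^2+\chi^2\sum_j(s_j)_+^2$. This is invariant under reflection through the span of the $u_j$. So $w^*=\sum_jz_j^*u_j$.

Put $z_0^*=1$, and suppose that $z_j^*>0$. Compare $w^*$ with the point whose later coordinates are $z_{j+i}=z_j^*(1-1/\chi)^i$. Optimality gives
$$\sum_{i>j}\big((z_i^*)^2+\chi^2(s_i^*)_+^2\big)\le2\chi(z_j^*)^2 .$$
For $j=0$ this shows $\|w^*\|^2\le2\chi$. For $i\le h$, the Cauchy–Schwarz inequality gives
$$z_j^*-z_{j+i}^*\le\Big(\sqrt{2h/\chi}+\sqrt{5h\chi}/\kappa\Big)z_j^*\le z_j^*/2 .$$
Thus $z_j^*\ge2^{-\lceil j/h\rceil}$ for all $j$.

*Hiding.* Until link $j$ is found, the queries and output of the ideal run equal those of run $j$, which are independent of $u_j$. Apply Hoeffding's inequality and a union bound. Outside the stated event, every query and the output satisfy $|z_j|\le r_j/(2\kappa)$ for all links $j$ that are unfound at that time.

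Then every link beyond the first unfound one has $s_j\le0$ and zero gradient. So the true and ideal runs coincide. Moreover, each unfound block contributes at least $(z_j^*)^2/2$ to $\|\hat w-w^*\|^2$. Strong convexity and $h\ge R^2/128$ give the error bound. ∎

### B.2 Lower Bound in Theorem 1

Consider a scheme that meets Definition 1 in $T$ rounds. We may assume $T\le4N\sqrt\kappa$, since $\mathcal T(a)$ is at most this.

**The term $B$.** Let every client have loss $\frac\mu2\|w\|^2$. To one uniformly random client, add $\pm N\mu R$ times the first coordinate, with a random sign. That client is ever selected with probability at most $T/B$, and no output is accurate for both signs. So $2/3\le1/2+T/(2B)$, which gives $T\ge B/3$.

In the rest of the proof, take $J=2h$ and $D=\lceil C\kappa^2\ln(2N\kappa)\rceil$. The exceptional event in Lemma 4 then has probability at most $0.05$. Outside it, success requires finding more than $h$ links, since $\varepsilon<2^{-13}$. If $h<4$, each bound below follows from $T\ge B/3$. So we assume $h\ge4$.

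**The term $\sqrt\kappa$.** Let every $H_j$ contain all clients. Then $T\ge h\ge c\sqrt\kappa$. This proves the theorem for $B\le3$, so assume $B\ge4$.

Define two sets of clients, each of size at least $N/8$:
$$\mathcal C_0=\{k:\Delta_k(1)\le\lfloor B/4\rfloor\},\qquad \mathcal C_1=\{k:0<\Delta_k(1)-\lfloor B/2\rfloor\le\lfloor B/4\rfloor\}.$$
Draw the $H_j$ independently, with $H_j$ a uniform $m$-subset of $\mathcal C_{j\bmod2}$.

Suppose that $Z_j$ is a set of at most $N/(1000m)$ clients determined by run $j$. Call link $j$ *lucky* if $H_j$ meets $Z_j$. By independence, this has probability at most $0.008$. So with probability at least $0.93$, at most $h/8$ of the first $h$ links are lucky.

**The term $B\sqrt{\kappa/N}$.** Take $m=1$. Let $Z_j$ contain the clients selected in run $j$ during the first $\lfloor B/1000\rfloor$ rounds in which $j$ is the first unfound link. An unlucky link takes at least $B/1000$ rounds to find.

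With positive probability, the scheme succeeds, the exceptional event does not occur, and few links are lucky. Hence $T\ge chB\ge cB\sqrt{\kappa/N}$.

**The age term.** By Lemma 1 and $T\ge B/3$, the expected number of clients that drift in $[1,T]$ is at most $C\nu$, with $\nu$ as in (3). So there is an integer $n$ with $1\le n\le C(1+\nu)$ such that, with probability at least $0.95$, at most $n$ clients drift in the true run.

If $n\le N/1000$, take $m=\lfloor N/(1000n)\rfloor$. Let $Z_j$ contain the first $n$ clients to drift in run $j$, with ties broken by index, or all of them if there are fewer. With positive probability, all of the following hold:

- the scheme succeeds;
- the exceptional event of Lemma 4 does not occur;
- at most $n$ clients drift;
- at most $h/8$ of the first $h$ links are lucky.

On this event, every client that has drifted by the round in which link $j$ is found belongs to $Z_j$. So an unlucky link is found by a client that has not yet drifted.

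The initial ages in $\mathcal C_0$ and $\mathcal C_1$ differ by between $B/4$ and $3B/4$. Hence two consecutive unlucky links are found at least $B/4-B/50\ge B/5$ rounds apart. There are at least $h-1-h/4\ge h/2$ such pairs. Thus $T\ge hB/10$, which gives
$$T\ge cB\sqrt{\kappa/(1+\nu)}. \tag{5}$$
If $n>N/1000$, then (5) follows from $T\ge cB\sqrt{\kappa/N}$.

If $\nu\le1$, then (5) gives $T\ge cB\sqrt\kappa$. Otherwise it gives $aMT^4\ge cB^2\kappa(T+B^2)$. This implies both $T\ge cB(\kappa/(aM))^{1/4}$ and $T\ge c(B^2\kappa/(aM))^{1/3}$. ∎

### B.3 Lower Bound in Theorem 2

We may assume $T\le N\tau\ell$. With probability at least $1/2$, the schedule has $X\le2aT$. Fix such a schedule.

**Windows.** Cut $[1,T]$ into consecutive windows, ending each as soon as $\lceil N/4\rceil$ clients have drifted in it. A completed window $I$ has length at least $N/4$. By Lemma 1, it contributes at least $cN^2(1+N^2/|I|)$ to (1).

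If $W'$ windows are completed, the Cauchy–Schwarz inequality gives
$$cN^2\big(W'+N^2W'^2/T\big)\le8aNT.$$
So the total number of windows is at most $W=1+\lfloor C\rho T/N^2\rfloor$.

We claim that each window has sets $\mathcal C_0,\mathcal C_1$ of at least $N/10$ clients, such that uploads from opposite sets within the window are at least $N/20$ rounds apart. If at least $N/10$ clients are silent in the window, use them for both sets.

Otherwise, at least $0.6N$ clients upload without drifting. Their last upload times before the window are distinct and lie in an interval of length $1.01N$. Sort these clients by those times, and take the first and third blocks of $\lceil N/10\rceil$ clients. Times from the two blocks differ by between $0.1N$ and $0.9N$. Since these clients do not drift, the claim follows.

**Random instance.** Take $m=\lfloor N\tau^2/(24\kappa)\rfloor$. The hypotheses give $1\le m\le N/24$ and $h\ge\max\{2,c\tau\}$. Let
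$$J=2W+\lceil20T/N\rceil+h\le C\tau\ell,\qquad D=\lceil C\kappa^2\ell\rceil .$$
The exceptional event in Lemma 4 then has probability at most $\varepsilon$.

Draw $H_1$ and $H_2$ independently and uniformly among all $m$-sets. For $j\ge3$, draw $H_j$ afresh with probability $1/h$, and otherwise set $H_j=H_{j-2}$. This law does not depend on the realized schedule.

Reveal $H_{j+1}$ when link $j$ is found. Call the sets *aligned* if the following rule is always obeyed.

- If link $j$ is the first or second link found in its window, then $H_{j+1}$ is fresh and lies in that window's set $\mathcal C_{(j+1)\bmod2}$.
- Otherwise, $H_{j+1}=H_{j-1}$.

The first requirement arises at most $2W$ times, and each time it holds with conditional probability at least $20^{-m}/h$. The second holds with conditional probability at least $1-1/h$. So alignment has probability at least
$$P=(20^{-m}/h)^{2W}\,4^{-J/h}.$$

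Under alignment, the links found in a window after its first one are found alternately by clients of $\mathcal C_0$ and $\mathcal C_1$. So a window $I$ yields at most $2+20|I|/N$ links, and at most $J-h$ links are found in total. Averaging over schedules and applying Lemma 4 gives
$$\varepsilon\ge(P/2-\varepsilon)\,2^{-9}\,4^{-\lceil J/h\rceil}.$$

Rearrange and take logarithms. Since $\rho m\le N/\tau$,
$$\ell\le C\Big(W(m+\ln\kappa)+\frac Jh\Big)\le C(N+\ln\kappa)+\frac{CT\ln\kappa}{N\tau}.$$
By the hypothesis on $\ell$, the first term on the right is at most $\ell/2$. Hence $T\ge cN\tau\ell/\ln\kappa$. ∎

## References

[1] S. Liyanaarachchi, K. Thilakarathna, and S. Ulukus. CAFe: Cost and age aware federated learning. arXiv:2405.15744, 2024.

[2] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

[3] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor. Age-based scheduling policy for federated learning in mobile edge networks. *IEEE ICASSP*, 2020.

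[4] B. Buyukates and S. Ulukus. Timely communication in federated learning. arXiv:2012.15831.

[5] A. Javani and Z. Wang. Balancing client participation in federated learning using AoI. arXiv:2505.05099, 2025.

[6] A. Alahyane, C. Comte, M. Jonckheere, and É. Moulines. Optimizing asynchronous federated learning: A delicate trade-off between model-parameter staleness and update frequency. arXiv:2502.08206, 2025.

[7] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. *IEEE/ACM Transactions on Networking*, 2018.

[8] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar. Semi-cyclic stochastic gradient descent. *ICML*, 2019.

[9] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[10] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

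[11] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[12] X. Huang, K. Yuan, X. Mao, and W. Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. arXiv:2104.12112, 2021.

[13] G. Malinovsky, A. Sailanbayev, and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342, 2021.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[16] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[17] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

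[18] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[19] G. Baudet and D. Stevenson. Optimal sorting algorithms for parallel computers. *IEEE Transactions on Computers*, 1978.
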